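# Effective temperatures of self-averaging glasses with two heat baths and a weak random interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin spins are kept at temperature $T$, while their couplings evolve on a long time $\tau$ at temperature $T_J$. The Hamiltonian contains an infinite-range random two- and four-spin interaction of arbitrarily small fixed strength. Its other interactions are arbitrary smooth functions of the spins, and may be short-ranged. The thermodynamic limit is taken first, and the steady state is assumed to be extensive and self-averaging. We prove an H-theorem for the frequency-dependent temperatures of this state. If correlations decay monotonically, it follows that on every time scale much shorter than $\tau$ on which relaxation occurs, all kinds of spins obey the fluctuation-dissipation relation with one common effective temperature. If the noise spectrum decreases with frequency, a quantitative version holds which also covers a continuum of time scales. On the scale $\tau$ itself the effective temperature is $T_J$, provided the entropy production per spin is $o(1/\tau)$. No ansatz for the response is made.

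## I. Introduction

The slow fluctuations of a glass need not have the temperature of its surroundings. In solvable mean-field models the response and the correlation function obey the fluctuation-dissipation theorem (FDT) at short times. At long times they obey a relation of the same form with another coefficient [1]. This coefficient is called the effective temperature [2]. It deserves the name only if it is constant throughout a time scale and the same for different observables.

Models with two heat baths allow this question to be asked in a steady state. Their couplings change slowly with time [3] and have their own temperature $T_J$ [4]. Allahverdyan, Nieuwenhuizen and Saakian [5] studied the spherical $p$-spin model of this kind. They inserted a fluctuation-dissipation relation (FDR) with an unknown coefficient into its dynamical equations, and found $T_J$ on the time scale of the couplings. They also stressed that the form of this relation should not depend on the model.

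Cugliandolo and Kurchan [6] formulated the general expectation. When the entropy production is small, each time scale should carry a single temperature, shared by all observables. They showed that this scenario is consistent, and left open whether it is forced. It has been obtained from a scaling ansatz in driven mean-field models [7], and examined further in [8,9]. The model-independent results we know of bound the violation of the ordinary FDT by the entropy production [10,11]. They do not constrain the form of the response at times when that theorem is strongly violated.

Here we derive the scenario from the second law. The interactions may have any range, and no closed dynamical equations are needed. The hypotheses are the following.

- The Hamiltonian contains a weak infinite-range random interaction, similar to the perturbation used by Franz, Mézard, Parisi and Peliti [12]. All results concern the system with this interaction present.
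- The steady state is extensive and self-averaging.
- For the statements about times shorter than that of the couplings, either the correlation functions or the noise spectrum are monotone.

The random interaction exchanges energy among modes whose frequencies nearly sum to zero. We show that the second law charges for this exchange unless $\omega/T_{\rm eff}(\omega)$ is additive. An additive function is linear, so $T_{\rm eff}$ is constant on a time scale.

Several ingredients are taken from earlier work. The step from additivity to a temperature is the classical argument on collision invariants (see [13]). It also appears in the derivation of equilibrium from stability by Haag, Kastler and Trych-Pohlmeyer [14]. The entropy production of a bath with frequency-dependent temperature was considered by Zamponi, Bonetto, Cugliandolo and Kurchan [15]. We eliminate Gaussian couplings in the manner of Ben Arous, Dembo and Guionnet [16], and use Föllmer's approach to time reversal [17]. The new step is that, for the bath which the random interaction generates, the Clausius inequality becomes a bound on a sum of squares.

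Section II defines the model, and Section III proves the H-theorem. Section IV derives the fluctuation-dissipation relations. Section V summarizes the results and their limits. Two appendices contain the stochastic calculations.

## II. The model and its heat baths

There are $M$ kinds of real spins $\sigma_i^a$, with $a=1,\dots,M$ and $i=1,\dots,N$. The number $M$ is fixed. The kinds may be sublattices, spin components, or different glasses in contact. The Hamiltonian is

$$
\mathcal H=V(\sigma)-J\cdot\Phi(\sigma)-K\cdot\phi(\sigma)+\frac{T_J}{2}\left(|J|^2+|K|^2\right). \tag{2.1}
$$

The function $V$ and the finite-dimensional vector $\Phi$ are smooth, with derivatives of polynomial growth, and may depend on $N$ in any way. For a soft-spin Edwards–Anderson model, $\Phi$ consists of the products of neighbouring spins. For the model of [5] it consists of the $p$-spin products, and the spherical constraint is replaced by a confining potential $V$.

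The term $K\cdot\phi$ is the weak random interaction. Fix $\kappa>0$. The components of $\phi$ are $\sqrt{\kappa/2N}\,\sigma_i^a\sigma_j^a$ and $\sqrt{\kappa/4N^3}\,\sigma_i^a\sigma_j^b\sigma_k^c\sigma_l^d$, with all indices running freely. Thus

$$
\phi(\sigma)\cdot\phi(\sigma')=N\xi(q),\qquad q_a=\frac{\sigma^a\cdot\sigma'^a}{N},\qquad
\xi(q)=\frac\kappa2\sum_a q_a^2+\frac\kappa4\Big(\sum_a q_a\Big)^4 . \tag{2.2}
$$

We write $\xi'=(\xi_a)$ and $\xi''=(\xi_{ab})$ for the gradient and the Hessian. As a matrix, $\xi''\ge\kappa$.

Let $\beta=1/T$ and $\beta_J=1/T_J$. Let $F=-\nabla_\sigma(V-J\cdot\Phi)$ and $f=\nabla_\sigma(K\cdot\phi)$ be the two parts of the force. The Langevin equations are

$$
\begin{aligned}
d\sigma&=(F+f)\,dt+d\eta,\\
dJ&=\tau^{-1}(\beta_J\Phi-J)\,dt+\sqrt{2/\tau}\,dB_J,\\
dK&=\tau^{-1}(\beta_J\phi-K)\,dt+\sqrt{2/\tau}\,dB_K ,
\end{aligned} \tag{2.3}
$$

where $\eta/\sqrt{2T}$, $B_J$ and $B_K$ are independent standard Brownian motions. We consider a stationary, non-anticipating solution. Averages are denoted by $\langle\cdot\rangle$, and we put $(X,X')=\langle X\cdot X'\rangle/N$ and $\|X\|^2=(X,X)$.

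The following two assumptions are made throughout.

**(A) Extensivity.** For each $N$ the steady state has finite moments of all orders. Every moment of

$$N^{-1}\left(|\sigma|^2+|F|^2+|f|^2+|\Phi|^2+|J\cdot\Phi|+|K\cdot\phi|\right)$$

is bounded uniformly in $N$ and $\tau$.

**(B) Self-averaging.** For fixed $\tau$ and every real $t$, the limits

$$
C_a(t)=\lim_{N\to\infty}\frac{\sigma^a(t)\cdot\sigma^a(0)}N,\qquad
Y_a(t)=\lim_{N\to\infty}\frac{\sigma^a(t)\cdot(F+f)^a(0)}N
$$

exist in probability and are non-random. A subsequence of $N$ suffices.

Assumption (A) requires $V$ to confine the spins. Assumption (B) describes the time-translation invariant regime considered in [5,7]. It excludes coexistence of phases with different correlations.

By Girsanov's formula, the site-averaged response to a local field is the function $G_{a,N}$ defined by

$$(\sigma^a(t),d\eta^a(s))=2T\,G_{a,N}(t-s)\,ds .$$

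It vanishes at negative times, and the Cauchy–Schwarz inequality gives $2T\int G_{a,N}^2\,dt\le\|\sigma^a\|^2$. Multiply the first equation in (2.3) by $\sigma^a(t)$ and average. This shows that $G_{a,N}$ converges weakly in $L^2$ to a function $G_a$ with

$$
C_a'+Y_a=-2T\,G_a . \tag{2.4}
$$

Since $Y_a$ is bounded and $C_a$ is even, $C_a$ is Lipschitz and $G_a$ is bounded.

We use $\hat y(\omega)=\int y(t)e^{i\omega t}dt$ and $y^o(t)=y(t)-y(-t)$. Integrals without limits run over the real line. The susceptibility $\chi_a$ and the spectral measure $S_a$ are defined by

$$
\chi_a=\hat G_a,\qquad C_a(t)=\int e^{-i\omega t}S_a(d\omega),\qquad S=\sum_aS_a .
$$

The heat currents from the slow bath, per site, are

$$
Q_J=\tau^{-1}(\Phi,J-\beta_J\Phi),\qquad Q_K=\tau^{-1}(\phi,K-\beta_J\phi).
$$

By (A), the entropy production satisfies

$$
\Pi:=\liminf_{N\to\infty}\,(\beta-\beta_J)(Q_J+Q_K)\le c/\tau . \tag{2.5}
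$$

Here and below, $c$ denotes positive constants independent of $\tau$.

## III. Two-temperature steady states: general structure

### A. The effective bath

The memory kernel of the couplings and its transform are

$$E(t)=e^{-|t|/\tau},\qquad L(\omega)=\frac{2\tau}{1+\tau^2\omega^2}.$$

From now on $\xi$ and its derivatives are evaluated at $(C_1(t),\dots,C_M(t))$.

For large $N$ the couplings $K$ act on each spin as a Gaussian bath. Its noise and friction kernels have the form found in [5]:

$$
D_a=E\,\xi_a,\qquad
\Sigma_a=\mathbf 1_{t>0}\,E\Big(\sum_b\xi_{ab}G_b+\frac{\beta_J}{\tau}\xi_a\Big). \tag{3.1}
$$

Adding the white bath, we define

$$
\mathcal N_a=2T+\hat D_a,\qquad
b_a(\omega)=\frac{2\,[\omega+\operatorname{Im}\hat\Sigma_a(\omega)]}{\mathcal N_a(\omega)} . \tag{3.2}
$$

Note that $\hat D_a=\kappa\,L*(S_a+S^{*3})\ge0$. The ratio $b_a(\omega)/\omega$ is the inverse temperature of the combined bath at frequency $\omega$. We compare it with the two given temperatures through the odd functions

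$$
g_a=b_a-\beta\omega,\qquad h_a=b_a-\beta_J\omega .
$$

Put $\Theta_a=\Sigma_a^o+\beta D_a'$. This function is odd and integrable, and $\hat\Theta_a=ig_a\mathcal N_a$. By Wiener's lemma, $ig_a=\hat\lambda_a$ for an odd integrable function $\lambda_a$. In particular $g_a$ is bounded. Define

$$
\gamma_a(t)=(\lambda_a*C_a)(t)=\int g_a\sin\omega t\;S_a(d\omega),\qquad r_a=G_a^o+\beta C_a'-\gamma_a . \tag{3.3}
$$

Equivalently, in the sense of distributions,

$$
G_a^o(t)=\int b_a(\omega)\sin\omega t\;S_a(d\omega)+r_a(t). \tag{3.4}
$$

So $r_a$ is the error made by assigning the inverse temperature $b_a(\omega)/\omega$ to the fluctuations of frequency $\omega$.

The following facts are proved in the appendices.

**Proposition.** *Assume (A) and (B), and let $W=\int E'\,\partial_t\xi\,dt$. Then*

$$
\lim_{N\to\infty}Q_K=\frac1\tau\int_0^\infty E\,\xi'\cdot G\,dt-\frac{\beta_J}2W, \tag{3.5}
$$

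$$
S_a(d\omega)\ge\mathcal N_a|\chi_a|^2\,\frac{d\omega}{2\pi}, \tag{3.6}
$$

$$
\frac12\int\Theta\cdot r\,dt\le\liminf_{N\to\infty}\,(\beta-\beta_J)Q_J . \tag{3.7}
$$

Equation (3.7) is the Clausius inequality for the variables $(\sigma,J)$ in contact with the effective bath. The functions $V$ and $\Phi$ do not appear in it explicitly.

### B. The H-theorem

Define the two- and four-mode collision terms

$$
\mathcal E_2=\sum_a\iint L(\omega_1+\omega_2)\,[h_a(\omega_1)+h_a(\omega_2)]^2\,S_a(d\omega_1)S_a(d\omega_2),
$$

$$
\mathcal E_4=\sum_{a_1,\dots,a_4}\int L\Big(\sum_{j=1}^4\omega_j\Big)\Big[\sum_{j=1}^4h_{a_j}(\omega_j)\Big]^2\prod_{j=1}^4S_{a_j}(d\omega_j).
$$

**Theorem 1.** *For the model (2.1)–(2.3), under (A) and (B),*

$$
\kappa\sum_a\int_0^\infty e^{-t/\tau}r_a^2\,dt+T\sum_a\int g_a^2\,dS_a+\frac\kappa4\,\mathcal E_2+\frac\kappa8\,\mathcal E_4\le\Pi . \tag{3.8}
$$

*Proof.* Put $\delta=\beta-\beta_J$ and $\Delta=G^o+\beta C'=\gamma+r$. From (3.1),

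$$
\Theta=E\,\xi''\Delta+\delta E'\xi' .
$$

Also $\int\Theta\cdot\gamma\,dt=\sum_a\int g_a^2\mathcal N_a\,dS_a$. Subtract $\int\Theta\cdot\gamma$ from $\int\Theta\cdot r$. The mixed terms $E\,r\cdot\xi''\gamma$ cancel, and we obtain

$$
\int\Theta\cdot r=\int E\,r\cdot\xi''r+\sum_a\int g_a^2\mathcal N_a\,dS_a-\int E\,\gamma\cdot\xi''\gamma+\delta\int E'\xi'\cdot(\Delta-2\gamma). \tag{3.9}
$$

By (3.5), $\int E'\xi'\cdot\Delta=\delta W-2\lim Q_K$.

Now take one monomial $q_{a_1}\cdots q_{a_p}$ of $\xi$, and put $z=\sum_j\omega_j$. Then $\sum_jh_{a_j}=\sum_jg_{a_j}+\delta z$. Expand the square of this sum and integrate it against $L(z)\prod_jS_{a_j}(d\omega_j)$. Use

$$
L(z)=\int Ee^{izt}dt,\qquad zL(z)=i\int E'e^{izt}dt,\qquad z^2L(z)=\frac2\tau-\frac{L(z)}{\tau^2},
$$

together with $\int g_ae^{i\omega t}dS_a=i\gamma_a(t)$. Summing over the monomials gives

$$
\frac\kappa2\mathcal E_2+\frac\kappa4\mathcal E_4
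=\sum_a\int g_a^2\hat D_a\,dS_a-\int E\,\gamma\cdot\xi''\gamma-2\delta\int E'\xi'\cdot\gamma+\delta^2W .
$$

The four terms come, in order, from the squares of the $g$'s, their mixed products, their products with $\delta z$, and $\delta^2z^2$. Hence (3.9) reads

$$
\int\Theta\cdot r=\int E\,r\cdot\xi''r+2T\sum_a\int g_a^2\,dS_a+\frac\kappa2\mathcal E_2+\frac\kappa4\mathcal E_4-2\delta\lim Q_K .
$$

Insert this into (3.7) and use $\xi''\ge\kappa$. ∎

## IV. Fluctuation-dissipation relations

To look at a time scale $t_*$, put

$$t=t_*u,\qquad\omega=\nu/t_*,\qquad\epsilon=t_*/\tau .$$

In the proofs of this section we rescale without changing letters. The functions $C_a$, $D_a$, $\chi_a$ and the measures $S_a$ are expressed in the new variables. The functions $G_a,r_a,\gamma_a,b_a,g_a,h_a$ are also multiplied by $t_*$. Then $E=e^{-\epsilon|u|}$ and $L=2\epsilon/(\epsilon^2+\nu^2)$.

Theorem 1 and (2.5) give

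$$
\sum_a\int E\,r_a^2\,du+\mathcal E_2+\mathcal E_4\le\frac{8\,t_*\Pi}{\kappa}\le c\,\epsilon . \tag{4.1}
$$

Equation (3.4) becomes

$$
G_a^o+\beta_JC_a'-r_a=i\int h_a\,e^{-i\nu u}S_a(d\nu). \tag{4.2}
$$

Finally, (3.6) holds with $\mathcal N_a=2T/t_*+\hat D_a$.

### A. Observation times shorter than the time of the couplings

**Theorem 2.** *Assume (A) and (B), with $\kappa>0$ fixed, and let every $C_a$ be non-increasing for $t\ge0$. Let $\tau\to\infty$, and choose any $t_*\ge1$ with $t_*/\tau\to0$. Every such sequence has a subsequence along which*

$$
C_a(t_*u)\to\mathcal C_a(u)\ \text{ pointwise},\qquad t_*G_a(t_*u)\to\mathcal G_a(u)\ \text{ as distributions}.
$$

*If at least one $\mathcal C_a$ is not constant on $u>0$, there is a single real number $\tilde\beta$ such that*

$$
\mathcal G_a(u)=-\tilde\beta\;\partial_u\mathcal C_a(u)\qquad\text{on }u>0,\text{ for all }a. \tag{4.3}
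$$

*If $t_*^2/\tau\to0$, then $\tilde\beta=1/T$.*

*Proof.* In this proof $\psi$ and $\psi_j$ are real, smooth, compactly supported functions with zero integral, and $\psi^-(u)=\psi(-u)$.

*1. Convergence of the correlations.* Helly's theorem gives the pointwise limits. Away from $\nu=0$, the measure $S_a$ then converges vaguely to the density

$$
\mathcal S_a(\nu)=-\frac1{\pi\nu}\int_{(0,\infty)}\sin\nu u\;d\mathcal C_a(u). \tag{4.4}
$$

This density is non-negative and continuous for $\nu\ne0$.

We need to exclude sharp steps of $C_a$ at large $u$. Take a smooth $\vartheta\ge\mathbf 1_{[-1,1]}$ supported in $[-2,2]$. For $1\le l\le u/2$, monotonicity gives

$$
C_a(u-1)-C_a(u+1)\le-\int\vartheta\Big(\frac{s-u}l\Big)C_a'(s)\,ds\le\int|l\nu\,\hat\vartheta(l\nu)|\,S_a(d\nu).
$$

Integrating against $dl/l$ shows that the left side is at most $c/\ln(u/2)$. It follows that $\psi*C_a\to\psi*\mathcal C_a$ uniformly on the whole line.

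The functions $\psi*C_a$ are also bounded in $L^1$, because $C_a$ has bounded variation. Products of three of them therefore converge in $L^1$ and in $L^2$.

*2. Convergence of the responses.* On an interval $I$ of length $\epsilon$ we have $\hat D_a\ge\kappa S_a(I)/\epsilon$. Thus (3.6) yields

$$
\int_I|\chi_a|^2d\nu\le2\pi\epsilon/\kappa . \tag{4.5}
$$

The transform of $e^{-\epsilon u}G_a$ is $L*\chi_a/2\pi$, and by (4.5) it is bounded by a constant. Pass to a weak-$*$ limit $\chi_a^0$. It is the transform of a distribution $\mathcal G_a$ supported in $u\ge0$, and $G_a\to\mathcal G_a$.

Being the boundary value of a bounded analytic function, $\chi^0_a$ either vanishes identically or is non-zero almost everywhere. By (4.5), $\chi_a$ itself converges to $\chi_a^0$ weakly in $L^2_{\rm loc}$.

We have

$$e^{-\epsilon u}(\psi*G_a)=(e^{-\epsilon u}\psi)*(e^{-\epsilon u}G_a).$$

So $E\,(\psi*G_a^o)$ is bounded in $L^2$, and it converges weakly to $\psi*\mathcal G_a^o$.

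*3. The collision identity.* Fix $a_1,\dots,a_4$ and put $y_j=\psi_j*C_{a_j}$. By (4.2),

$$
\int E\sum_j\big[\psi_j*(G^o+\beta_JC'-r)_{a_j}\big]\prod_{k\ne j}y_k\,du
=i\int L\Big(\sum_j\nu_j\Big)\Big[\sum_jh_{a_j}(\nu_j)\Big]\prod_j\hat\psi_j\,dS_{a_j}.
$$

By the Cauchy–Schwarz inequality, the squared modulus of the right side is at most

$$
\mathcal E_4\int E\prod_j(\psi_j*\psi_j^-*C_{a_j})\,du\le c\,\epsilon .
$$

On the left, the terms with $r$ tend to zero by (4.1). The terms with $\beta_J$ sum to $-\beta_J\int E'\prod_jy_j\,du=O(\epsilon)$. Steps 1 and 2 now give

$$
\int\sum_j(\psi_j*\mathcal G^o_{a_j})\prod_{k\ne j}(\psi_k*\mathcal C_{a_k})\,du=0 .
$$

This holds for all translates of the $\psi_j$. By uniqueness of the Fourier transform,

$$
\sum_j\operatorname{Im}\chi^0_{a_j}(\nu_j)\prod_{k\ne j}\mathcal S_{a_k}(\nu_k)=0
\quad\text{almost everywhere on }\nu_1+\dots+\nu_4=0 . \tag{4.6}
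$$

*4. The spectrum has no gaps.* If all $\chi_a^0$ vanish, then (4.3) holds with $\tilde\beta=0$. Otherwise fix $a$ with $\chi^0_a\ne0$ almost everywhere.

Let $\mathcal S=\sum_b\mathcal S_b$ and $U=\{\nu\ne0:\mathcal S(\nu)>0\}$. The set $U$ is open and symmetric. It is non-empty because some $\mathcal C_b$ is not constant.

Take $\psi\ne0$ with $|\hat\psi|\le1$. Then $\hat D_a\ge\kappa L*(|\hat\psi|^2S)^{*3}$. The right side is the transform of $\kappa E\,(\psi*\psi^-*\sum_bC_b)^3$, so it converges uniformly by Step 1. Equation (3.6) and weak lower semicontinuity give

$$
\mathcal S_a\ge\kappa\,|\chi_a^0|^2\,(|\hat\psi|^2\mathcal S)^{*3}\quad\text{almost everywhere}.
$$

The zeros of $\hat\psi$ are isolated, so almost every point of $U+U+U$ lies in $U$. Since $U+U$ contains a neighbourhood of zero, $U$ is dense. Therefore $U+U+U=\mathbb R$, and $U$ has full measure.

*5. Linearity.* Put $\bar b=\sum_a\operatorname{Im}\chi_a^0/(\pi\mathcal S)$. This function is odd and locally bounded on $U$. Summing (4.6) over the kinds gives

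$$\bar b(\nu_1+\nu_2+\nu_3)=\bar b(\nu_1)+\bar b(\nu_2)+\bar b(\nu_3)\quad\text{almost everywhere}.$$

Hence $\bar b$ is locally bounded on all of $\mathbb R$. Averaging over $\nu_2,\nu_3$ with a smooth weight shows that it has a smooth version. Differentiation then gives $\bar b=\tilde\beta\nu$.

Now sum (4.6) over $a_2,a_3,a_4$ only. The result is $\operatorname{Im}\chi^0_a=\pi\tilde\beta\nu\,\mathcal S_a$ for every $a$. By (4.4), this is (4.3).

For the last assertion, the second term of (3.8) gives $\int g_a^2dS_a\le c\,t_*^2/\tau$ after rescaling. If this tends to zero, both $\gamma_a$ and $r_a$ vanish in the limit. Then (3.3) gives $\tilde\beta=\beta$. ∎

The last assertion is a bound of the type found in [10,11]. The new range is $\sqrt\tau\lesssim t_*\ll\tau$.

### B. A continuum of time scales

In a glass with a continuous hierarchy of relaxations, each single time scale carries a vanishing part of the correlation. Theorem 2 then says nothing about the slow decay. The next result treats all scales at once.

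It is stated for the inverse temperatures $b_a(\omega)/\omega$. These determine the response through (3.4), because (3.8) gives $\int_0^t|r_a|\,ds\le c\sqrt{t/\tau}$ for $t\le\tau$.

**Theorem 3.** *Assume (A) and (B), with $\kappa>0$ fixed. Suppose that, apart from a possible atom at zero, $S$ has a density which is non-increasing in $|\omega|$. For $\Lambda$ larger than an absolute constant, put $\ell=\Lambda^{1/20}$ and*

$$I_j=\{\omega:\ \Lambda\ell^{\,j-1}<|\omega|\tau\le\Lambda\ell^{\,j}\},\qquad j=1,2,\dots$$

*Then there are numbers $\tilde\beta_j$, the same for all kinds of spins, such that*

$$
\sum_j\sum_aS_a\Big\{\omega\in I_j:\ \Big|\frac{b_a(\omega)}\omega-\tilde\beta_j\Big|>\frac1\ell\Big\}\le c\,\Lambda^{-1/10}. \tag{4.7}
$$

Thus at frequencies much larger than $1/\tau$ there is one temperature across arbitrarily many decades, up to a set of negligible spectral weight.

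*Proof.* We first prove a local estimate in rescaled variables. Suppose that $\epsilon$ is small and that $S\ge s\,d\nu$ on $[-1,1]$, with $0<s\le1$. We claim that for some real $x$,

$$
\sum_a\int_{-1}^1(h_a-x\nu)^2\,dS_a\le c\,\epsilon\,s^{-4}. \tag{4.8}
$$

For odd $y\in L^2[-1,1]$ and small $z$, define

$$
\mathcal Q_z(y)=\min_{m\in\mathbb R}\int_{[-1,1]^4}\delta\Big(\sum_j\nu_j-z\Big)\Big[\sum_jy(\nu_j)-m\Big]^2d^4\nu ,
$$

where $\delta(\cdot)$ is the Dirac function. Adding a multiple of $\nu$ to $y$ does not change $\mathcal Q_z$. On expanding the square, $\mathcal Q_z$ is multiplication by a strictly positive continuous function plus an integral operator with continuous kernel. It depends continuously on $z$ in operator norm.

The form $\mathcal Q_0$ vanishes only on multiples of $\nu$, by the smoothing argument of Step 5 above. Compactness then gives a spectral gap. So for small $|z|$,

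$$\int y^2d\nu\le c\,\mathcal Q_z(y)\qquad\text{for odd }y\text{ orthogonal to }\nu .$$

Let $\bar h=\sum_ah_a\,dS_a/dS$. Write $\bar h=x\nu+y$ on $[-1,1]$, with $y$ orthogonal to $\nu$. Jensen's inequality and (4.1) give, with $z=\sum_j\nu_j$,

$$
\int_{[-1,1]^4}L(z)\Big[xz+\sum_jy(\nu_j)\Big]^2d^4\nu\le c\,\epsilon s^{-4}.
$$

Restrict the integral to $|z|\le\epsilon$, where $\int L\,dz=\pi$. The gap gives $\int y^2d\nu\le c\epsilon s^{-4}$. The triangle inequality then gives $x^2\epsilon^2\le c\epsilon s^{-4}$.

Apply Jensen's inequality again, this time to three of the four modes only:

$$
\sum_a\int_{-1}^1S_a(d\nu_1)\int_{[-1,1]^3,\ |z|\le\epsilon}L(z)\Big[h_a(\nu_1)-x\nu_1+xz+\sum_{j=2}^4y(\nu_j)\Big]^2d^3\nu\le c\,\epsilon s^{-3}.
$$

The inner measure has mass bounded above and below, and bounded marginal densities. Together with the bounds on $x\epsilon$ and $y$, this proves (4.8).

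Return to the original frequencies. Put

$$\Omega_j=\Lambda\ell^j/\tau,\qquad\epsilon_j=(\Lambda\ell^j)^{-1},\qquad s_j=\epsilon_j^{1/10}.$$

Let $\Omega$ be the supremum of the $\omega\in(0,\Omega_j]$ at which the density of $S$ is at least $s_j/\Omega_j$, or zero if there are none. The set $\Omega<|\omega|\le\Omega_j$ has weight at most $2s_j$. If $\Omega\le\Omega_j/\ell$, this set contains $I_j$.

Otherwise use (4.8) with $t_*=1/\Omega$, $s=s_j/\ell$ and $\epsilon\le\ell\epsilon_j$, and put $\tilde\beta_j=\beta_J+x$. On the band we have $|\nu|\ge1/\ell$. By Chebyshev's inequality, the rest of the exceptional set has weight at most $c\,\ell^9\epsilon_j^{3/5}$. Summing the two geometric series over $j$ gives (4.7). ∎

### C. Observation times of the order of the time of the couplings

On this scale no monotonicity is needed.

**Theorem 4.** *Assume (A) and (B), with $\kappa>0$. For every smooth $\psi$ with compact support in $(0,\infty)$,*

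$$
\left|\int_0^\infty\psi(t/\tau)\Big[G_a(t)+\frac1{T_J}C_a'(t)\Big]dt\right|\le c_\psi\sqrt{\frac{\tau\Pi}\kappa}, \tag{4.9}
$$

*where $c_\psi$ depends only on $\psi$.*

*Proof.* Take $t_*=\tau$. Then $L(\nu_1+\nu_2)\ge(1+\nu_1^2)^{-1}(1+\nu_2^2)^{-1}$. Put $dm=dS_a/(1+\nu^2)$. Since $h_a$ is odd,

$$
\mathcal E_2\ge2\,m(\mathbb R)\int h_a^2\,dm\ge2\Big(\int|h_a|\,dm\Big)^2 .
$$

Integrate (4.2) against $\psi$. The function $(1+\nu^2)\hat\psi$ is bounded, so the claim follows from the first inequality in (4.1). ∎

The FDR with temperature $T_J$, found in [5] for the spherical model, therefore holds for every model satisfying our assumptions in which $\tau\Pi\to0$.

## V. Summary

For extensive, self-averaging steady states with a weak random interaction, the second law gives the H-theorem (3.8). Under the stated monotonicity conditions, this forces one effective temperature on each relaxing time scale well below $\tau$, common to all kinds of spins. On the scale $\tau$, the entropy production controls the deviation from the FDR at temperature $T_J$. The range, the dimension and the form of the remaining interactions play no role in these conclusions.

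We have not verified (A), (B) or monotonicity in any particular glassy phase. The strength $\kappa$ is arbitrarily small, but it is held fixed as $\tau\to\infty$, and nothing is claimed for $\kappa=0$. The argument uses stationarity and does not cover aging. It shows that the intermediate effective temperatures exist, but does not determine their values, their signs or their order.

## Appendix A

Here we eliminate the couplings $K$ and prove (3.5) and (3.6). Let $\mathcal F_t$ be the history of $(\sigma,J)$ up to time $t$; it does not contain $K$. We write $X\simeq X'$ if $\|X-X'\|\to0$ as $N\to\infty$ at fixed $\tau$.

*An exact identity.* Solving the last equation in (2.3) gives

$$
K(t)=K^0(t)+\frac{\beta_J}\tau\int_{-\infty}^tE(t-s)\,\phi(\sigma(s))\,ds , \tag{A.1}
$$

where $K^0$ has independent Gaussian components with covariance $E$. We claim that for $t\le0$,

$$
\langle K^0(t)\,|\,\mathcal F_0\rangle=\frac1{2T}\Big\langle\int_{-\infty}^0E(t-s)\,\nabla\phi(\sigma(s))\,d\eta(s)\,\Big|\,\mathcal F_0\Big\rangle . \tag{A.2}
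$$

Condition first on all variables up to a time $-\theta<t$. Compare the later path with independent Brownian spins and free Ornstein–Uhlenbeck processes $J$ and $K^0$. By Girsanov's theorem [18], the density depends on $K^0$ only through

$$
\exp\Big\{\frac1{2T}\int(F+f)\cdot d\sigma-\frac1{4T}\int|F+f|^2ds\Big\}.
$$

For a fixed path of $(\sigma,J)$, the exponent is linear in $K^0$ minus a non-negative quadratic form. Its derivative in a direction $\delta K$ is $(2T)^{-1}\int\delta K\cdot\nabla\phi\,d\eta$.

Gaussian integration by parts now gives (A.2) with three changes. The integral starts at $-\theta$. The kernel is the conditional covariance $E(t-s)-e^{-(t+s+2\theta)/\tau}$. There is an additional term $e^{-(t+\theta)/\tau}K^0(-\theta)$. Project on $\mathcal F_0$ and let $\theta\to\infty$ at fixed $N$. All three corrections vanish in mean square.

*The thermodynamic limit.* For a fixed configuration $y$, put

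$$\Psi_y(\sigma)=\nabla_{y^a}[\phi(y)\cdot\phi(\sigma)]=\xi_a(q)\,\sigma^a,\qquad q_b=y^b\cdot\sigma^b/N .$$

To find the force at time $t$ we contract (A.2) with $\nabla_{y^a}\phi(y)$ at $y=\sigma(t)$. By Itô's formula, the contracted integral equals

$$
E(t)\Psi_y(\sigma(0))-\int_{-\infty}^0\Big\{\partial_sE(t-s)\,\Psi_y+E(t-s)\big[\nabla\Psi_y\,(F+f)+T\nabla^2\Psi_y\big]\Big\}ds . \tag{A.3}
$$

This identity is polynomial in $y$, so the substitution $y=\sigma(t)$ is legitimate. In it,

$$
\nabla\Psi_y\,(F+f)=\xi_a(q)(F+f)^a+\sigma^a\sum_b\xi_{ab}(q)\,\frac{y^b\cdot(F+f)^b}N ,
$$

and $\|\nabla^2\Psi_y\|=O(1/N)$.

By (A), (B), Hölder's inequality and dominated convergence, we may replace $q_b$ by $C_b(t-s)$ and the last fraction by $Y_b(t-s)$. The coefficients are then deterministic, and we integrate by parts back. With (2.4), expression (A.3) becomes

$$
\int_{-\infty}^0D_a(t-s)\,d\eta^a(s)+2T\int_{-\infty}^t\Big(E\sum_b\xi_{ab}G_b\Big)(t-s)\,\sigma^a(s)\,ds .
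$$

The second term in (A.1) supplies the $\beta_J$ part of $\Sigma_a$. Hence $\zeta^a=f^a-\Sigma_a*\sigma^a$ satisfies

$$
\langle\zeta^a(t)\,|\,\mathcal F_0\rangle\simeq\frac1{2T}\Big\langle\int_{-\infty}^0D_a(t-s)\,d\eta^a(s)\,\Big|\,\mathcal F_0\Big\rangle,\qquad t\le0 . \tag{A.4}
$$

Both sides have norms bounded uniformly in $t$ and $N$. Pairing (A.4) with the spins and using stationarity gives, for all real $t$,

$$
(\sigma^a(t),\zeta^a(0))\to(D_a*G_a)(t). \tag{A.5}
$$

The same calculation with $\xi(q)$ in place of $\Psi_y$ gives $(\phi,K^0)\to\int_0^\infty E\,\xi'\cdot G\,dt$. Integration by parts gives

$$W=\frac2\tau\Big[\xi|_{t=0}-\frac1\tau\int_0^\infty E\,\xi\,dt\Big].$$

Together with (A.1), these two formulas prove (3.5).

*The conditional force.* We now drop the index $a$. The Wiener–Hopf factorization theorem [19] states the following. If $D$ is real, even and integrable, and $\mathcal N=2T+\hat D>0$, there is a real $k\in L^1(0,\infty)$ with

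$$
|1-\hat k|^2\,\mathcal N=2T,\qquad 2Tk(t)+(k*D)(t)=D(t)\quad(t>0). \tag{A.6}
$$

In our case $D'$ is integrable, and therefore so is $k'$ on $(0,\infty)$. Define

$$
p(t)=(\Sigma*\sigma)(t)+\int_{-\infty}^tk(t-s)\,[\,d\sigma-F\,ds-(\Sigma*\sigma)\,ds\,].
$$

Integration by parts shows that $p=\alpha*\sigma-k*F$, where $\alpha$ is a finite measure on $[0,\infty)$ with

$$
\hat\alpha=(\hat\Sigma+i\omega)(1-\hat k)-i\omega . \tag{A.7}
$$

The bracket in the definition of $p$ equals $\zeta\,ds+d\eta$. Insert (A.4) into $\langle f(0)-p(0)|\mathcal F_0\rangle$. The coefficient of $d\eta$ vanishes by (A.6), so

$$
\langle f(t)\,|\,\mathcal F_t\rangle\simeq p(t). \tag{A.8}
$$

Let $v=F+\langle f|\mathcal F_t\rangle$. By Lévy's theorem, $d\tilde\eta=d\sigma-v\,dt$ is white noise of strength $2T$. By (A.5) and (A.8), its cross-correlation with $\sigma$ converges to the function with transform $\mathcal N\chi\,\overline{(1-\hat k)}$.

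Apply the Cauchy–Schwarz inequality to $\int\psi_1\sigma\,dt$ and $\int\psi_2\,d\tilde\eta$, for smooth compactly supported $\psi_1,\psi_2$. Let $N\to\infty$ and optimize over $\psi_2$. With (A.6) this gives

$$
\int|\hat\psi_1|^2\,\mathcal N|\chi|^2\,\frac{d\omega}{2\pi}\le\int|\hat\psi_1|^2\,dS_a .
$$

Since $\psi_1$ is arbitrary and both measures are even, (3.6) follows.

## Appendix B

Here we prove the Clausius inequality (3.7). We work at fixed $N$ until the last step.

*Entropy of the reversed path.* As a reference process take Brownian spins and free Ornstein–Uhlenbeck couplings $J$. It is reversible with respect to the product of the Lebesgue and Gaussian measures. Relative to it, and in the filtration $\mathcal F_t$, the process $X=(\sigma,J)$ has the additional drifts $v$ and $w=\beta_J\Phi/\tau$.

We use two standard facts [17,20] about path laws with a given initial distribution.

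- The relative entropy with respect to the reference process is at most the mean of $\int(|v|^2/4T+\tau|w|^2/4)\,dt$.
- A law of finite relative entropy has drifts adapted to its own history, and for those drifts equality holds.

The one-time law of $X$ has finite differential entropy. Indeed, it has finite second moments. It also has finite relative entropy with respect to its image under the reference dynamics, and that image has a bounded density.

By the chain rule and stationarity, the path on $[0,\theta]$ and its reversal $\check X(t)=X(\theta-t)$ therefore have equal relative entropies given their starting points. So the reversed path has drifts $\check v,\check w$ with

$$
\frac{\|\check v\|^2}{4T}+\frac{\tau\|\check w\|^2}4\le\frac{\|v\|^2}{4T}+\frac{\tau\|w\|^2}4 . \tag{B.1}
$$

Expressions with a check are evaluated on the reversed path and averaged over $[0,\theta]$.

*The heat terms.* The mean rate of $N^{-1}\int\Phi\cdot dJ$ is $-Q_J$. Since $V-J\cdot\Phi$ is stationary, the mean rate of the Stratonovich integral $N^{-1}\int F\circ d\sigma$ is $Q_J$. Both integrals change sign under reversal, while the Itô correction does not. Hence

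$$
(F,v)-(F,\check v)=2Q_J,\qquad(\Phi,\check w)-(\Phi,w)=2Q_J .
$$

Insert these into (B.1), and use $\|\check w\|^2\ge2(w,\check w)-\|w\|^2$. We get

$$
\frac1{4T}\left(\|\check v-F\|^2-\|v-F\|^2\right)\le(\beta-\beta_J)Q_J . \tag{B.2}
$$

*Comparison with the linear filter.* Put $\mathcal I=2(p,v-F)-\|p\|^2$. By (A.8), $\|v-F\|^2=\mathcal I+o(1)$ as $N\to\infty$.

Apply the same filter to the reversed path, cutting it off at the start of that path. Call the result $\check p$, and define $\check{\mathcal I}$ accordingly. Then $\|\check v-F\|^2\ge\check{\mathcal I}$. The cutoff has no effect as $\theta\to\infty$, because $\alpha$ and $k$ have finite total mass.

For each kind of spin let

$$Z_N(t)=(\sigma(t),F(0))=\int e^{-i\omega t}\mathcal Z(d\omega).$$

For $s>0$ we have $(F(-s),v(0))=Z_N'(s)$, while $(\sigma(-s),v(0))$ is the derivative of the spin autocorrelation. Also $(\sigma(0),v(0))=-T$, by stationarity of $|\sigma|^2$. The same identities hold for the reversed path, with $Z_N(t)$ replaced by $Z_N(-t)$.

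Autocorrelations are even, so their contributions to $\mathcal I$ and $\check{\mathcal I}$ coincide. The remaining part of $\mathcal I$ is

$$
2\int\Big[i\omega\,\overline{\hat k}-\hat\alpha\,(1-\overline{\hat k})\Big]d\mathcal Z
=2\int\Big[i\omega-\frac{2T(\hat\Sigma+i\omega)}{\mathcal N}\Big]d\mathcal Z ,
$$

where we used (A.6) and (A.7). The last bracket is bounded, and its imaginary part is $-Tg$. Reversal replaces $\mathcal Z$ by its complex conjugate. Restoring the index $a$ and letting $\theta\to\infty$, we obtain

$$
\frac{\check{\mathcal I}-\mathcal I}{4T}=-\sum_a\int g_a\,d(\operatorname{Im}\mathcal Z_a)=-\sum_a\int\lambda_aZ_{a,N}\,dt . \tag{B.3}
$$

*The thermodynamic limit.* By (2.4) and (A.5), $Z_{a,N}$ converges boundedly to

$$
Z_a(t)=-C_a'(t)-2TG_a(t)-(D_a*G_a)(t)-\int\Sigma_a(s)\,C_a(t+s)\,ds
$$

for almost every $t$. Only its odd part contributes to (B.3). Using $2T\lambda_a+D_a*\lambda_a=\Theta_a$ and $\Sigma_a^o=\Theta_a-\beta D_a'$, we find

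$$
-\int\lambda_aZ_a\,dt=\frac12\int\Theta_a\,(G_a^o+\beta C_a'-\lambda_a*C_a)\,dt=\frac12\int\Theta_ar_a\,dt .
$$

Together with (B.2) and (B.3), this proves (3.7).
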